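# Exact computation at regular models and high-dimensional maxbias of the minimum volume ellipsoid estimator

Claude

*Autonomous unpublished manuscript*

The Minimum Volume Ellipsoid (MVE) and the Minimum Volume Ball (MVB) are easy to define and hard to compute. The exact MVB algorithm of Croux, Haesbroeck and Rousseeuw takes $O(n^{p+2})$ operations. We show that, in every fixed dimension $p$, both estimators can be computed exactly in $O(n)$ time with overwhelming probability when the data are sampled from a *regular* distribution. Regularity asks for a unique nondegenerate population solution, with a smooth positive density near its boundary, and it holds for normal models with remote outliers. A second algorithm is exact on every nondegenerate data set, and on regular samples it finds the MVB in expected time $n^{(p+1)/3+o(1)}$. We also study the maxbias of the MVE center at normal models under arbitrary contamination. We bound it in every dimension and determine it exactly when $p$ is large enough for the given contamination level. In that range point masses are not least favorable, and $L_1$ location adjustment increases the maxbias.

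*Keywords:* exact algorithm, location adjustment, maxbias curve, minimum volume ball, minimum volume ellipsoid, robustness

## 1. Introduction

For data $x_1,\dots,x_n\in\mathbb R^p$ with $p\ge2$, the MVE (Rousseeuw 1985) is an ellipsoid of least volume containing $h$ observations. Its center and shape minimize

$$r_n(\mu,S)=\{(x_i-\mu)^tS^{-1}(x_i-\mu);\ 1\le i\le n\}_{(h)} \tag{1.1}$$

over $\mu\in\mathbb R^p$ and positive definite $S$ with $|S|=1$. Fixing $S=I_p$ gives the MVB. We call the data *nondegenerate* if no hyperplane contains $h$ of them, in which case both estimates exist.

Croux, Haesbroeck and Rousseeuw (2002), henceforth CHR, adjust the center of an approximate MVE by the MVB or by the $L_1$ estimator. Their Theorem 1 provides an exact MVB algorithm taking $O(n^{p+2})$ time. Their Theorem 2 gives the maxbias curves of the MVB and $L_1$ for point contamination at normal models. Here we go beyond both results, and treat the MVE itself.

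The best published bounds for the MVB that we know are of order $nh^{p-1}$ up to logarithms (Eppstein and Erickson 1994, Datta et al. 1995, Har-Peled and Mazumdar 2005). For the usual $h$ this is about $n^p$. For the MVE, enumerating the possible contact points takes $O(n^{p(p+3)/2+1})$ time. Other exact methods search through $h$-subsets (Cook, Hawkins and Weisberg 1993, Cavaleiro and Alizadeh 2017). The quoted bounds hold in the worst case, and we do not improve the worst case. We show instead that on regular samples the dimension can be removed from the exponent.

Section 2 presents the algorithms. Section 3 deals with the maxbias of the MVE, which Adrover and Yohai (2002) found to increase with $p$. Section 4 concludes, and the proofs are collected in the Appendix.

## 2. Computation of the minimum volume ball and ellipsoid

Write $S^{-1}=T^tT$, where $T$ is upper triangular with positive diagonal and $|T|=1$. Let $u\in\mathbb R^k$ consist of $\mu$ and, for the MVE, the upper triangular entries of $T$ except the last. Thus

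$$k=p\ \text{ for the MVB},\qquad k=p(p+3)/2-1\ \text{ for the MVE}.$$

For the MVB, "ellipsoid" always means "ball". Put $D(x,u)=(x-\mu)^tS^{-1}(x-\mu)$ and $E(u,r)=\{x:D(x,u)\le r\}$. Let $\hat u$ minimize $r_n(u)$, and put $\hat r=r_n(\hat u)$.

An optimal ellipsoid is the smallest one enclosing some set of at most $k+1$ observations on its boundary (John 1948; for balls see also CHR). Trying all such sets takes $O(n^{k+2})$ time, and we refer to this as *enumeration*. Real arithmetic and semialgebraic problems of fixed size, such as enclosing $k+1$ points, have unit cost.

Fix $0<\alpha<1$. For a distribution $G$, let $r(u)$ be the $\alpha$-quantile of $D(X,u)$ with $X\sim G$. We call $G$ **regular** if:

- **(R1)** The supremum of $G$ over hyperplanes is below $\alpha$, and there is a unique smallest ellipsoid $E_0=E(u_0,r_0)$ with $G(E_0)\ge\alpha$.
- **(R2)** Near the boundary of $E_0$, $G$ has a positive, continuously differentiable density.
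- **(R3)** The Hessian of $r(u)$ at $u_0$ is positive definite.

Conditions of this kind underlie cube root asymptotics (Kim and Pollard 1990, Davies 1992). They require no symmetry or moments, and no smoothness away from $\partial E_0$.

**Proposition 1.** *Let $F$ be a nonsingular normal distribution and $0\le\varepsilon<\min(\alpha,1-\alpha)$. There is a bounded set such that $(1-\varepsilon)F+\varepsilon H$ is regular, for both estimators, whenever $H$ gives no mass to that set.*

Our first algorithm writes an ellipsoid as $\{P_z\le0\}$, where the quadratic polynomial $P_z$ has coefficient vector $z\in\mathbb R^{k+2}$ with $\|z\|_\infty=1$. Put $f(z)=r$ if this set is $E(u,r)$ with $r>0$, and $f(z)=\infty$ otherwise. Given a cube $Q$ of coefficient vectors, $x_i$ is *inside* if $P_z(x_i)<0$ throughout $Q$, *outside* if $P_z(x_i)>0$ throughout $Q$, and *undecided* otherwise.

**Algorithm A.**

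1. Start from the facets of $[-1,1]^{k+2}$, with $v=\infty$.
2. Repeat until the side length $\delta$ is at most $1/n$:
   - 2.1 Split each cube into closed cubes of half the side. Reclassify only its undecided observations.
   - 2.2 For each new cube $Q$ with at least $h$ inside observations, put $v:=\min(v,\inf_Qf)$.
   - 2.3 Drop the cubes with more than $n-h$ outside observations or with $\inf_Qf>v$.
3. For each remaining cube, enclose each set of at most $k+1$ undecided observations in its smallest ellipsoid. Report the smallest of these that covers at least $h$ observations.

The second algorithm prunes much more boldly. Put $\ell=(\log n)^2$.

**Algorithm B.**

1. By enumeration, compute the estimate $(\tilde u,\tilde r)$ of the first $m=\lceil n^{1/(2k+4)}\rceil$ observations, with coverage $\lceil hm/n\rceil$. Put $\delta_0=m^{-1/4}$.
2. In one pass, store the $x_i$ with $|D(x_i,\tilde u)-\tilde r|\le\ell\delta_0$ and count those with smaller $D(x_i,\tilde u)$. From now on, evaluate $r_n$ on the stored points only, with $h$ reduced by this count.
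3. Start from the cube in $\mathbb R^k$ with center $\tilde u$ and side $\delta_0$. Repeat until the side $\delta$ is at most $1/n$:
   - 3.1 Split each cube into cubes of half the side, and evaluate $r_n$ at their centers.
   - 3.2 Keep those whose value is within $\theta(\delta)=\ell^2(\delta^2+\sqrt{\delta/n})$ of the least value.
4. For each remaining center $u$, list the stored $x_i$ with $|D(x_i,u)-r_n(u)|\le\ell/n$. Enclose each set of at most $k+1$ listed points in its smallest ellipsoid. Among the resulting parameters that lie in the starting cube, report one with least $r_n$.

Algorithm B reports failure if a step is undefined or if steps 3 and 4 exceed $n$ operations. Neither algorithm uses any knowledge of $G$.

**Theorem 1.** *Fix $p\ge2$ and consider the MVB or the MVE. Algorithm A yields the exact estimate on every nondegenerate data set, and Algorithm B takes $O(n)$ time on every data set. If the observations are i.i.d. from a regular $G$ and $h=\alpha n+O(1)$, then:*

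(a) *Algorithm A takes expected time $O(n^{(k+1)/3+\kappa})$ for every $\kappa>0$.*

(b) *For every $\nu>0$, with probability $1-O(n^{-\nu})$, Algorithm B yields the exact estimate and spends only $o(n)$ operations outside its single pass.*

The constants in (a) and (b) may depend on $G$. For the MVB, Algorithm A thus keeps the exactness guarantee of CHR, with exponent $(p+1)/3$ instead of $p+2$ on regular samples. For the MVE its exponent is $p(p+3)/6$.

Both parts rest on the following fact, in which $V$ is a small fixed cube around $u_0$.

**Lemma 1.** *Under the sampling assumptions of Theorem 1, fix $\kappa,\nu>0$. With probability $1-O(n^{-\nu})$, for every $\theta\ge1/n$ the set*

$$U(\theta)=\{u\in V:r_n(u)\le\hat r+\theta\}$$

*can be covered by $n^\kappa$ cubes of side $\min(\sqrt\theta,\,n\theta^2)$.*

The range $\theta\ge n^{-2/3}$ is the familiar cube root argument. The new part is the range below it, where sampling noise separates the competing local minima.

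Several ingredients have earlier sources. Algorithm A is a geometric branch and bound method of the type used by Breuel (1992) and Mount et al. (2007). Bracketing by a subsample goes back to Floyd and Rivest (1975). The square root tolerance resembles the one Grill, Valko and Munos (2018) use to maximize a Brownian path. The proof of Lemma 1 adapts the isolation arguments of Beier and Vöcking (2006) and Röglin and Teng (2009) to counts of observations in small boxes.

## 3. Maxbias curves

At a distribution $G$, the MVE is a smallest ellipsoid with $G(E)\ge\frac12$. Our statements hold however ties are broken. For $F=N(0,I_p)$ and $0<\varepsilon<\frac12$, the maxbias of a location functional $T$ is

$$B(\varepsilon,T,F)=\sup_H\|T((1-\varepsilon)F+\varepsilon H)\|,$$

where $H$ ranges over all distributions. We write $B^*$ for the supremum over point masses. We consider the center of the MVE, which MVB adjustment leaves unchanged, and MVE+$L_1$, the $L_1$ estimator in the MVE metric. At $N(0,\Sigma)$ the values and bounds in Theorem 2 are multiplied by $\sqrt{\lambda_1}$, where $\lambda_1$ is the largest eigenvalue of $\Sigma$.

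Put

$$\eta=\frac{\varepsilon}{1-\varepsilon},\qquad \alpha_\pm=\frac{1\pm\eta}2,\qquad q=\Phi^{-1}(\alpha_+).$$

Here $q$ is the lower bound of He and Simpson (1993), as evaluated by CHR. Let $\Gamma_j$ be the $\chi^2_j$ distribution function, and write $x=(x_1,x')$ for a point of $\mathbb R\times\mathbb R^{p-1}$. The spheroid $K(b,a,s)=\{(x_1-b)^2/a^2+\|x'\|^2/s^2\le1\}$ has mass

$$F(K(b,a,s))=\int_{b-a}^{b+a}\Gamma_{p-1}\!\left(s^2\Big(1-\frac{(x_1-b)^2}{a^2}\Big)\right)d\Phi(x_1). \tag{3.1}$$

For $0<t\le1$, let $R_t^2=\Gamma_p^{-1}(\alpha_-+t\eta)$ and

$$\beta(t)=\max\{b:\ F(K(b,a,s))\ge\alpha_-\ \text{ for some } a,s>0 \text{ with } as^{p-1}=R_t^p\}. \tag{3.2}$$

**Theorem 2.** *Let $F=N(0,I_p)$ and fix $0<\varepsilon<\frac12$. Limits are taken as $p\to\infty$.*

(a) *For every $p\ge2$, with $t_p=\max(1/p,1/324)$,*
$$\beta(t_p)\le B(\varepsilon,\mathrm{MVE},F)\le\beta(1).$$

(b) *There is a $p_0(\varepsilon)$ such that $B(\varepsilon,\mathrm{MVE},F)=\beta(1)$ for all $p\ge p_0(\varepsilon)$. Moreover,*
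$$B(\varepsilon,\mathrm{MVE},F)=(1+o(1))\,e^{q\sqrt{2p}}.$$

(c) *Under point contamination,* $B^*(\varepsilon,\mathrm{MVE},F)\le(1+o(1))\sqrt{e/p}\;e^{q\sqrt{2p}}$.

(d) *After $L_1$ adjustment,* $B^*(\varepsilon,\mathrm{MVE}{+}L_1,F)\ge(1-o(1))\,\eta\sqrt{ep}\;e^{q\sqrt{2p}}$.

In high dimensions, point masses therefore understate the maxbias of the MVE by a factor of order at least $\sqrt p$. The supremum in (b) is approached by spreading the outliers over the vertices of one facet of a box inscribed in a spheroid.

By (b) and (d), $L_1$ adjustment increases the maxbias by a factor of order at least $\sqrt p$. The advantage of $L_1$ that CHR observed for a fixed metric in the plane thus does not carry over to the adjusted estimators in high dimensions.

## 4. Conclusions

On regular samples in fixed dimension, the exact MVB and MVE cost asymptotically no more than a pass over the data, apart from an event of very small probability. The guarantee does not extend to distributions with contamination concentrated on $\partial E_0$. It is also asymptotic: the constants grow quickly with $p$, and we report no experiments.

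For the maxbias, we have not made $p_0(\varepsilon)$ explicit. Whether $\beta(1)$ is the exact curve in every dimension remains open.

## Appendix

**Preliminaries for Section 2.** The positive constants $c,C$ do not depend on $n$, and $n$ is taken large.

*Local geometry.* Let $g(\omega;u,r)$ be the distance from the center of $E_0$ to $\partial E(u,r)$ in the direction $\omega$. It is smooth for $(u,r)$ near $(u_0,r_0)$.

Its derivative in $(u,r)$ at that point is injective as a map into the integrable functions of $\omega$. Indeed, a vector in the kernel gives a first variation of the polynomial $D(\cdot,u)-r$ that vanishes on $\partial E_0$. This variation is then a multiple of $D(\cdot,u_0)-r_0$. Since $|S|=1$, the multiple is zero, and so are the variations of $S$, $\mu$ and $r$.

Integration in polar coordinates, with (R2) and (R3), now gives a closed cube $V$ centered at $u_0$ and an interval $I$ around $r_0$ with the following properties. On $V\times I$, the function $\Psi(u,r)=G(E(u,r))$ is $C^2$ with $\partial_r\Psi\ge c$. Writing $\Delta=\|u-u'\|+|r-r'|$,

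$$c\Delta\le G\big(E(u,r)\,\triangle\,E(u',r')\big)\le C\Delta, \tag{A.1}$$

$$E(u,r)\subset E(u',r+C\|u-u'\|), \tag{A.2}$$

$$r(u)-r_0\ge c\|u-u_0\|^2,\qquad \|\nabla r(u)\|\le C\|u-u_0\|. \tag{A.3}$$

We take $V$ so small that $r(V)$ lies in the interior of $I$.

*Fluctuations.* The sets $J=\{P\le0\}\setminus\{P'\le0\}$, with $P,P'$ of degree at most two, form a VC class. By the relative deviation inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1), the empirical distribution $G_n$ satisfies

$$|G_n(J)-G(J)|\le\sqrt{\ell\,G(J)/n}+\ell/n\quad\text{for all such }J \tag{A.4}$$

with probability $1-O(n^{-\nu})$ for every $\nu$. We work on this event.

It gives $r_n(u)=r(u)+O(\sqrt{\ell/n})$ on $V$. Also, $\partial E(u,r_n(u))$ carries at most $\ell$ observations, so $G_n(E(u,r_n(u)))=\alpha+O(\ell/n)$. By (A.2), $r_n$ is Lipschitz on $V$. Hence (A.1) and (A.4) show that $\pi(u)=\Psi(u,r_n(u))$ satisfies

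$$|\pi(u)-\pi(u')|\le C\ell\big(\sqrt{\|u-u'\|/n}+1/n\big),\qquad|\pi(u)-\alpha|\le C\sqrt{\ell/n}.$$

Let $\psi(u,\cdot)$ be the inverse of $\Psi(u,\cdot)$. Then $\psi$ is $C^2$, and $r_n(u)-r(u)=\psi(u,\pi(u))-\psi(u,\alpha)$. Therefore

$$|r_n(u)-r(u)-r_n(u')+r(u')|\le C\ell\big(\sqrt{\|u-u'\|/n}+1\big/n\big)\quad\text{on }V. \tag{A.5}$$

*Localization.* Let $z_0$ represent $E_0$, and fix an open neighborhood of $z_0$. We claim that for some $\delta_1>0$ and all large $n$, it contains every $z$ with

$$f(z)\le r_0+\delta_1,\qquad \#\{i:P_z(x_i)\le\delta_1(1+\|x_i\|^2)\}\ge h. \tag{A.6}$$

Otherwise, let $\delta_1\to0$ and $n\to\infty$ along a sequence of counterexamples converging to some $z\ne z_0$. By (A.4) and Fatou's lemma, $G(P_z\le0)\ge\alpha$, and $\{P_z<0\}$ has no more volume than $E_0$. The polynomial $P_z$ is convex and nonzero. If $P_z\ge0$, its zero set lies in a hyperplane, contrary to (R1). So $\{P_z<0\}$ is nonempty, open, convex and of finite volume, and its closure is an ellipsoid. Now (R1) forces $z=z_0$, a contradiction.

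By (R1) and (A.4) the data are nondegenerate. Since $\hat r\le r_n(u_0)=r_0+o(1)$, the claim gives $\hat u\in V$. For $u\in U(\theta)$ with $\theta\ge0$ we have $r_n(u)\le r_n(u_0)+\theta$. Then (A.3) and (A.5) yield

$$\|u-u_0\|\le C\big(\sqrt\theta+\ell^{2/3}n^{-1/3}\big). \tag{A.7}$$

**Proof of Lemma 1:** For $\theta\ge n^{-2/3}$ the result follows from (A.7). For smaller $\theta$, put $\rho=\lceil n^\gamma\rceil$ with $0<\gamma<\kappa/(k(6p+4))$, and let $d$ be a large fixed integer. Write $N(u,r)$ for the number of observations in $E(u,r)$.

Fix $r\in I$ and a cube $Q$ of side $t\le1/\rho$ that meets $V$. Suppose that

$$\tau:=\sqrt{nt}\,\rho^{-3p-1}\ge1,$$

and let $M=\max_{Q\cap V}N(\cdot,r)$. Call $(Q,r)$ *bad* if $Q\cap V$ contains $2^d$ points, pairwise at least $t/\rho$ apart, at which $N(\cdot,r)\ge M-\tau$. We bound the probability of this event, at first for a Poisson($n$) number of observations.

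*Boxes.* Fix $u_*\in Q\cap V$. For $u\in Q\cap V$, the function $(g(\cdot;u,r)-g(\cdot;u_*,r))/t$ is bounded by a constant $C_1$ and is $C_1$-Lipschitz. Divide the unit sphere into patches of diameter $O(\rho^{-2})$ and area of exact order $\rho^{-2(p-1)}$. Divide the radial range $g(\omega;u_*,r)\pm C_1t$ into $\rho^2$ equal parts.

This partitions a shell into $O(\rho^{2p})$ boxes, each with mass of exact order $t\rho^{-2p}$. An ellipsoid *splits* a box if it neither contains nor misses it. Each $E(u,r)$ with $u\in Q\cap V$ splits $O(1)$ boxes per patch, of total mass $O(t/\rho^2)$.

*Selecting $d$ boxes.* Suppose $(Q,r)$ is bad. The boxes split by any of the $2^d$ ellipsoids have total mass $O(t/\rho^2)$. By (A.1), any two of these ellipsoids differ on a part of the shell with mass at least $ct/\rho$. Their 0–1 membership vectors on the unsplit boxes are therefore distinct.

An affine space of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $2^j$ such vectors. Hence we can select $d$ unsplit boxes and $d+1$ of the ellipsoids whose membership vectors $w_0,\dots,w_d\in\{0,1\}^d$ on these boxes are affinely independent. There are $O(\rho^{2pd})$ choices of boxes and vectors.

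*Probability of one choice.* Fix a choice and condition on the observations outside its boxes. Let $Y\in\mathbb Z^d$ be the vector of counts in the boxes. Consider the $E(u,r)$ with $u\in Q\cap V$ that split none of these boxes and have membership vector $w_j$. Let $M_j$ be the largest number of the remaining observations that one of them covers. The $M_j$ are fixed by the conditioning.

If this choice arises from a bad pair as above, then

$$M-\tau\le M_j+w_j^tY\le M\qquad(j=0,\dots,d).$$

So each integer $(w_j-w_0)^tY$ is within $\tau$ of $M_0-M_j$. These $d$ integers determine $Y$, which leaves at most $(3\tau)^d$ values for it. The coordinates of $Y$ are independent Poisson variables with means at least $cnt\rho^{-2p}$. Each value therefore has probability $O((nt\rho^{-2p})^{-d/2})$. Summing over all choices,

$$\Pr\big((Q,r)\text{ is bad}\big)=O\big((\rho^{3p}\tau/\sqrt{nt})^d\big)=O(\rho^{-d}).$$

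Conditioning on the sample size being $n$ costs a factor $O(\sqrt n)$. Apply the bound to all $r\in I\cap n^{-1}\mathbb Z$ and to the cubes of the nested grids of side $\rho^{-1},\rho^{-2},\dots$ with $\tau\ge1$. There are $O(n^{k+1})$ such pairs. If $\gamma d>k+\nu+2$, then with probability $1-O(n^{-\nu})$ none is bad.

*Iteration.* Assume this and (A.4). Let $r_*$ be the largest multiple of $1/n$ strictly below $\hat r$. Then $N(u,r_*)<h$ for all $u$. On the other hand, (A.1) and (A.4) give $N(u,r_*)\ge h-C\ell n\theta$ on $U(\theta)$.

If $t\ge\rho^{6p+3}n\theta^2$, then $\tau\ge\sqrt\rho\,n\theta\ge C\ell n\theta$. For a grid cube $Q$ of this side, $U(\theta)\cap Q$ is thus covered by fewer than $2^d$ balls of radius $t/\rho$. So it meets only $O(1)$ cubes of the next grid.

Start from the $O(\rho^k)$ cubes of side $1/\rho$. After at most $1/\gamma$ refinements, $U(\theta)$ is covered by $O(\rho^k)$ cubes of side below $\rho^{6p+3}n\theta^2$. These can be covered by $O(\rho^{k(6p+4)})=o(n^\kappa)$ cubes of side $n\theta^2$. □

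**Proof of Theorem 1, Algorithm A:** Every ellipsoid used in step 2.2 covers at least $h$ observations, so $v\ge\hat r$ throughout. A cube containing an optimal coefficient vector is therefore never dropped. The observations on the boundary of that ellipsoid remain undecided, so step 3 finds it. This proves exactness.

The running time is polynomial on all inputs. As $\nu$ is arbitrary, it suffices for (a) to bound the time on the events of (A.4) and Lemma 1. The rounds with $\delta$ above a small constant cost $O(n)$, so let $\delta$ be below that constant.

Let $z^+$ represent $E(\hat u,\hat r+C\delta)$. For large $C$, a cube of side $\delta$ containing $z^+$ has at least $h$ inside observations. Either it is generated, or an ancestor was dropped because its infimum of $f$ exceeded $v$. In both cases $v\le\hat r+C\delta$.

Each surviving cube thus contains a $z$ with $f(z)\le\hat r+2C\delta$. On the cube, $P_z(x)$ varies by $O(\delta(1+\|x\|^2))$. So (A.6) holds, and $z$ represents some $(u,r)\in V\times I$.

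It follows that $r_n(u)\le r+O(\delta)$, and that the undecided observations satisfy $|D(x_i,u)-r|=O(\delta)$. By (A.4) there are $O(n\delta+\ell)$ of them. Moreover $|r-\hat r|=O(\delta)$ and $u\in U(C'\delta)$ for a constant $C'\ge2$.

By Lemma 1, there are $O(n^\kappa\min(\delta^{-1/2},n\delta)^k)$ surviving cubes. Processing them costs

$$O\big(\ell n^{\kappa}\cdot n\delta\cdot\min(\delta^{-1/2},n\delta)^k\big)=O(\ell n^{\kappa+(k+1)/3}),$$

since for $k\ge2$ the maximum is reached at $\delta=n^{-2/3}$. There are $O(\log n)$ rounds. Step 3 tests $O(n^\kappa\ell^{k+1})$ ellipsoids in $O(n)$ time each. Since $\kappa$ is arbitrary, (a) follows. □

**Proof of Theorem 1, Algorithm B:** Step 1 costs $O(m^{k+2})=O(\sqrt n)$, so the total time is always $O(n)$. For (b), work on the events of (A.4) and Lemma 1, and assume (A.4) for the first $m$ observations as well.

By (A.7) for both samples, $\|\tilde u-u_0\|$ and $\|\hat u-u_0\|$ are $o(\delta_0)$. The starting cube thus lies in $V$ and contains $\hat u$. For $u$ in this cube, $|r_n(u)-\tilde r|=O(\delta_0)$. By (A.2), the points counted in step 2 have $D(x_i,u)<r_n(u)$, and the other unstored points have $D(x_i,u)>r_n(u)$. All evaluations of $r_n$ are therefore correct. By linear time selection, each costs $O(\ell\delta_0n)$.

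Let $u$ be the center of a cube of side $\delta>1/(2n)$ containing $\hat u$. By (A.3), (A.5) and (A.7),

$$r_n(u)-\hat r\le C\big(\delta^2+\ell n^{-1/3}\delta+\ell\sqrt{\delta/n}\big)\le\theta(\delta),$$

where we used $n^{-1/3}\delta\le\max(\delta^2,\sqrt{\delta/n})$. By induction this cube always survives, and all surviving centers lie in $U(2\theta(\delta))$.

If $\delta\ge n^{-1/3}$, then $\sqrt{\theta(\delta)}=O(\ell\delta)$. Otherwise $n\theta(\delta)^2=O(\ell^4\delta)$. By Lemma 1, each round leaves $O(n^\kappa\ell^{4k})$ cubes.

In the last round, one surviving center $u$ is within $O(1/n)$ of $\hat u$. The observations on $\partial E(\hat u,\hat r)$ then satisfy $|D(x_i,u)-r_n(u)|=O(1/n)$, so they are listed. Hence step 4 finds an exact minimizer.

Each list has $O(\ell)$ points by (A.4). Steps 3 and 4 therefore cost $n^{1+\kappa}\delta_0\,\ell^{O(1)}$. This is $o(n)$ for $\kappa<1/(8k+16)$, so the operation limit is not reached. □

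**Proof of Proposition 1:** Hyperplanes have mass at most $\varepsilon<\alpha$. Let $E_0$ have $F$-mass $\alpha/(1-\varepsilon)$, and be the concentric ball for the MVB or bounded by a density contour for the MVE. A competitor of no larger volume has $F$-mass at least $(\alpha-\varepsilon)/(1-\varepsilon)>0$. Its shortest axis is then bounded below, so its other axes and its center are bounded. Take a ball containing all competitors well inside it.

If $H$ gives this ball no mass, (R2) holds. Conditions (R1) and (R3) follow once $F(E(u,r_0))$ has a unique maximum at $u_0$ with negative definite Hessian.

For the MVB, use the principal axes of $F$. By Fubini's theorem and the univariate case, the mass is even and strictly unimodal in each coordinate of the shift, with negative second derivative at zero. The mixed derivatives vanish there by symmetry.

For the MVE, let $\varphi$ be the density of $F$ and $\varphi_0$ its value on $\partial E_0$. As the volumes are equal,

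$$F(E_0)-F(E(u,r_0))=\int_{E_0\triangle E(u,r_0)}|\varphi-\varphi_0|.$$

This is positive for $u\ne u_0$. Near $u_0$ it is at least $c\int(g(\omega;u,r_0)-g(\omega;u_0,r_0))^2d\omega\ge c'\|u-u_0\|^2$. □

**Proof of Theorem 2, part (a):** Put $R=R_1$. The centered ball of radius $R$ is always feasible. So an MVE has no larger volume, and it has $F$-mass at least $\alpha_-$. As in the previous proof, such ellipsoids form a compact family. This ensures that the MVE and the maxima used here exist.

*Upper bound.* Rotate the center of an MVE to $be_1$ with $b\ge0$. Maximize $F$ over the ellipsoids with this center and the volume of the ball of radius $R$. Steiner symmetrization about a hyperplane containing the first axis preserves this class. It strictly increases $F$ unless the ellipsoid is already symmetric. The maximizer is therefore a spheroid $K(b,a,s)$, and $b\le\beta(1)$.

*Lower bound.* Let $0<t\le1$ and $0<b<\beta(t)$. The mass (3.1) is strictly decreasing in $b>0$, so there is a spheroid $K=K(b,a,s)$ with $F(K)\ge\alpha_-$ and $as^{p-1}<R_t^p$. Put $\xi=b+a/\sqrt p$.

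Let $H$ be the law of $(\xi,\,sY/\sqrt p)$. For $p>324$, take $Y$ uniform on $\{-1,1\}^{p-1}$. For $p\le324$, take $Y$ uniform on the $p$ vertices of a centered regular simplex of circumradius $\sqrt{p-1}$. In both cases $Y$ has mean zero and identity covariance, and $H(K)=1$. Thus $K$ is feasible.

Let $E=\{P\le1\}$ be any MVE, with $P(x)=(x-\mu)^tA(x-\mu)$. Its volume is at most that of $K$, so $|A|\ge(as^{p-1})^{-2}$. We claim that

$$H(E)>1-t_p\quad\Longrightarrow\quad\mu_1\ge b. \tag{A.8}$$

The hypothesis implies $\int P\,dH\le1$. For the simplex this is clear, since $E$ contains every vertex. For the cube, $\zeta=P-\int P\,dH$ is a centered polynomial of degree at most two in independent signs. The inequality of Bonami (1970) gives $\mathrm E\zeta^4\le81(\mathrm E\zeta^2)^2$. By Hölder's inequality, $\mathrm E\zeta_+=\frac12\mathrm E|\zeta|\ge(\mathrm E\zeta^2)^{1/2}/18$. Cauchy–Schwarz then gives $\Pr(\zeta\ge0)\ge1/324$. Hence $\int P\,dH>1$ would force $H(E)\le1-t_p$.

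The matrix $\Lambda=\int(x-\mu)(x-\mu)^tdH$ has determinant $(\xi-\mu_1)^2(s^2/p)^{p-1}$. By the arithmetic-geometric mean inequality,

$$1\ge\operatorname{tr}(A\Lambda)\ge p\,(|A||\Lambda|)^{1/p}\ge\left(\frac{p(\xi-\mu_1)^2}{a^2}\right)^{1/p}.$$

So $\mu_1\ge\xi-a/\sqrt p=b$, proving (A.8).

Centered balls maximize $F$ for a given volume, so $F(E)<\alpha_-+t\eta$. Feasibility of $E$ means that

$$H(E)\ge1-(F(E)-\alpha_-)/\eta, \tag{A.9}$$

and hence $H(E)>1-t$. Take $t=t_p$, apply (A.8), and let $b\uparrow\beta(t_p)$. □

**Proof of Theorem 2, part (b):** Put $w=\Gamma_{p-1}^{-1}(\alpha_-)$ and $a_0=R^p/w^{(p-1)/2}$. The Cornish–Fisher expansion

$$\Gamma_j^{-1}(\Phi(z))=j+z\sqrt{2j}+\tfrac23(z^2-1)+o(1)$$

holds uniformly for bounded $z$. It gives $\frac p2\log(R^2/w)=q\sqrt{2p}+\frac12+o(1)$, so

$$a_0=(1+o(1))\sqrt{ep}\;e^{q\sqrt{2p}}. \tag{A.10}$$

The region $|x_1|>p$ has mass at most $2e^{-p^2/2}$. Put $w_\pm=\Gamma_{p-1}^{-1}(\alpha_-\pm2e^{-p^2/2})=w+o(1)$.

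Let $(b,a,s)$ be admissible in (3.2) for $t=1$, with $b>p$, and put $y=(b-p)/a$. Then (3.1) requires $s^2(1-y^2)\ge w_-$, whence

$$b-p=\frac{yR^p}{s^{p-1}}\le y(1-y^2)^{(p-1)/2}\frac{R^p}{w_-^{(p-1)/2}}\le(1+o(1))\frac{a_0}{\sqrt{ep}}.$$

The last step uses that the maximum over $y$ is at $p^{-1/2}$. Conversely, the choice $y=p^{-1/2}$, $s^2=w_+/(1-y^2)$, $a=R^p/s^{p-1}$, $b=ya-p$ is admissible. Thus $\beta(1)=(1+o(1))e^{q\sqrt{2p}}$.

Now use the construction of part (a) with $t=1$ and $\beta(1)/2<b<\beta(1)$. Every MVE $E$ has $H(E)>0$, so it contains a point with $x_1>b$. Since $F(E)\ge\alpha_-$, for large $p$ it also contains a point with $x_1\le p$. Its longest semiaxis $a'$ therefore satisfies $\log a'\ge q\sqrt{2p}-O(1)$.

The projection of $E$ along that axis has no more volume than a $(p-1)$-dimensional ball of squared radius

$$(R^p/a')^{2/(p-1)}\le p-q\sqrt{2p}+O(\log p).$$

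Consequently $F(E)\le\Phi(-q)+o(1)=\alpha_-+o(1)$. By (A.9), $H(E)=1-o(1)$, uniformly in $b$ and $E$. For $p\ge p_0(\varepsilon)$, (A.8) gives $\mu_1\ge b$. Let $b\uparrow\beta(1)$. □

**Proof of Theorem 2, part (c):** Let $H$ be the point mass at $\xi e_1$, with $\xi\ge0$. An MVE that misses this point must be the centered ball of radius $R$. Suppose that an MVE $E$ contains it. No ellipsoid of the same volume containing $\xi e_1$ can have $F$-mass above $\alpha_-$, since it could then be shrunk towards that point.

Hence $F(E)=\alpha_-$, and Steiner symmetrization shows that $E=K(b,a,s)$. Translation towards the origin increases $F$, so either $b=0$, or $b>0$ and $a+b=\xi$. Also $s^2\ge w$ by (3.1), so $a\le a_0$.

Suppose that $b>a_0/p+2p$. Vary $a$, keeping $a+b$ and $as^{p-1}$ fixed. With $y=(b-x_1)/a$, the derivative of (3.1) is

$$\frac{2s^2}{(p-1)a}\int\Gamma_{p-1}'\big(s^2(1-y^2)\big)\,(1+y)(py-1)\,d\Phi(x_1).$$

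The integrand vanishes for $|y|\ge1$ and is negative only where $x_1>2p$. Its negative part thus contributes $O(pe^{-2p^2})$ to the integral.

As in part (b), $E$ contains a point with $x_1\le p$. So $a\ge b-p>a_0/p$, and hence $s\le R$. On $|x_1|\le p$, the quantity $s^2(1-y^2)$ therefore varies by $o(1)$. It equals $w+o(1)$ there, because $F(E)=\alpha_-$. In this range $\Gamma_{p-1}'$ is of exact order $p^{-1/2}$, and $py-1\ge p^2/a_0$.

By (A.10), the derivative is positive for large $p$, which contradicts optimality. Therefore $b\le a_0/p+2p$, and (c) follows from (A.10). □

**Proof of Theorem 2, part (d):** Fix $0<\delta<1$ and put the point mass at $\xi e_1$ with $\xi=(1-\delta)a_0$. For large $p$, the spheroid $K(0,\xi,\sqrt{w+\delta})$ is feasible by (3.1). The ratio of its volume to that of the ball of radius $R$ tends to $(1-\delta)e^{\delta/2}<1$. Every MVE therefore contains $\xi e_1$. By the proof of (c), it is a spheroid with $a\ge(1-o(1))\xi$ and $s\le R$.

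The $L_1$ estimate in its metric is unique, and by symmetry it has the form $te_1$. Either $t\ge\xi$, or the first order condition reads

$$\eta=\mathrm E\,\frac{t-Z}{\sqrt{(t-Z)^2+a^2W/s^2}},$$

with independent $Z\sim N(0,1)$ and $W\sim\chi^2_{p-1}$. The right side is at most

$$(|t|+1)\,\frac sa\,\mathrm E\,W^{-1/2}\le(1+o(1))\frac{|t|+1}{a}.$$

In both cases $|t|\ge(1-o(1))\eta\xi$. Apply (A.10) and let $\delta\downarrow0$. □
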